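\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\centerline{\large\bf A short proof that translated fractional moments}
\centerline{\large\bf determine a distribution on the half-line}
\vspace{0.8cm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} Let $X$ be a nonnegative random variable with a finite moment of non-integer order $s>0$. Lin and Hu (2018) showed that suitable sequences of translated moments $\E[(X+a)^s]$ determine the distribution of $X$. We give a short proof from Schwarz's lemma and the Weierstrass Approximation Theorem. It treats all non-integer $s>0$ at once, uses no Laplace transform or M\"untz--Sz\'asz theorem, and works for any distinct shifts $a_k>0$ with $\sum_k\sqrt{a_k}/(1+a_k)=\infty$. This condition is weaker than those of Lin and Hu, and a separate construction shows that it is necessary if all such distributions are to be determined. We also shorten the derivation of Hsu's formula for absolute moments.
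\vspace{0.3cm}
\hrule
\vspace{0.6cm}

\noindent{\bf 1. Introduction}
\medskip

Translated moments of a single order can identify a probability distribution. Write $X\sim F$ when the random variable $X$ has distribution $F$, and suppose that $\E[|X|^s]<\infty$ for some $s>0$ other than an even integer. Hall (1983) proved that $F$ can be recovered from the function $a\mapsto\E[|X+a|^s]$ on ${\mathbb R}$ (see also Rudin 1976 and Mattner 1992). For nonnegative variables and non-integer $s$, Lin and Hu (2018, Theorems 7 and 8) showed that a sequence of shifts suffices. The aim of this note is a simpler proof of their characterization.

Let us recall how their proof goes. They first express a fractional moment as an integral of a Taylor remainder of the Laplace--Stieltjes transform. When $s>1$, they next recover the integer moments below $s$ from an asymptotic expansion, which requires pairs of shifts $a_k$, $2a_k$ tending to infinity. They then normalize the remainder to a probability density, identify that density by a version of the M\"untz--Sz\'asz theorem quoted from Lin (1993), and finish with the uniqueness theorem for Laplace--Stieltjes transforms.

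All of these steps can be omitted. The function
\[
z\longmapsto (1+z)^{-2s}\,\E[(X+z^2)^s]
\]
is bounded and holomorphic for ${\rm Re}\,z>0$, so Schwarz's lemma recovers it from its values at the points $\sqrt{a_k}$. The derivatives of $\E[(X+a)^s]$ at $a=1$ then give all the moments of a measure on $[0,1]$ that encodes $F$.

The tools are classical. Counting the zeros of a bounded holomorphic function and then appealing to Weierstrass is the plan of the usual complex-variable proof of the M\"untz--Sz\'asz theorem itself (see, e.g., Rudin 1987, Theorems 15.23 and 15.26). Here that plan is applied directly to the translated moments. Reading off moments from a binomial expansion is familiar from the study of $L^p$-isometries (Forelli 1973). The closest argument known to us is that of Okamura and Otobe (2024, Example 4.3 and Theorems 4.4 and 4.7), who treat real random variables and {\it nonreal} shifts. They also use Blaschke's theorem and differentiate in the shift, but they conclude through a fractional-derivative formula and the uniqueness theorems for Laplace and Fourier transforms.

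Section 2 contains the statements, Section 3 the lemmas, Section 4 the proofs and Section 5 some remarks. The whole proof of the characterization consists of Lemma 1 and the first proof in Section 4. The other two results, on sharpness and on moment formulas, play no part in it.

\bigskip
\noindent{\bf 2. Main results}
\medskip

Throughout, $\{a_k\}_{k=1}^\infty$ is a sequence of distinct positive numbers, and ``determined'' means determined among the distributions on $[0,\infty)$. Complex powers take their principal values. Here is the result to be reproved.

\medskip
\noindent{\bf Theorem 1} (Lin and Hu 2018, Theorems 7 and 8). Suppose that $0\le X\sim F$ and $0<\E[X^s]<\infty$, and consider the conditions
\begin{itemize}
\item[(a)] $a_k\to\infty$ and $\sum_k1/a_k=\infty$;
\item[(b)] $a_k\to a_0\in(0,\infty)$;
\item[(c)] $a_k\to0$ and $\sum_ka_k=\infty$.
\end{itemize}
If $0<s<1$ and one of (a)--(c) holds, then $F$ is determined by the values of $\E[(X+a)^s]$ at $a=0$ and $a=a_k$, $k\ge1$. If $s>1$ is not an integer and (a) holds, then $F$ is determined by these values together with those at $a=2a_k$, $k\ge 1$.
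\medskip

We prove it in the following stronger form, in which the shifts $0$ and $2a_k$ are not used.

\medskip
\noindent{\bf Theorem 1$'$.} Let $s>0$ be a non-integer, and suppose that
\begin{equation}\label{cond}
\sum_{k=1}^\infty\frac{\sqrt{a_k}}{1+a_k}=\infty .
\end{equation}
If $0\le X\sim F$ and $0\le Y\sim G$ satisfy
\begin{equation}\label{equal}
\E[(X+a_k)^s]=\E[(Y+a_k)^s]<\infty,\qquad k=1,2,\ldots,
\end{equation}
then $F=G$.
\medskip

Since $\sqrt a/(1+a)\ge\frac12\min(a,1/a)$ for $a>0$, each of (a)--(c) implies (\ref{cond}). Thus Theorem 1$'$ contains Theorem 1. The next result shows that (\ref{cond}) cannot be relaxed.

\medskip
\noindent{\bf Theorem 2.} Let $s>0$ be a non-integer, and suppose that the series in (\ref{cond}) converges. Then there are $0\le X\sim F$ and $0\le Y\sim G$, with $F\ne G$, which satisfy both (\ref{equal}) and $\E[X^s]=\E[Y^s]$.
\medskip

For $a_k=k^\gamma$ the terms in (\ref{cond}) are of order $k^{-|\gamma|/2}$, which gives the following example.

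\medskip
\noindent{\bf Corollary 1.} Let $s>0$ be a non-integer and let $\gamma\ne0$ be real. The sequence $\{\E[(X+k^\gamma)^s]\}_{k=1}^\infty$ determines the distribution of every $X\ge0$ with $\E[X^s]<\infty$ if and only if $|\gamma|\le2$.
\medskip

Although the moment formulas of Lin and Hu are no longer needed for Theorem 1, their proof can be shortened too. For integers $n\ge0$, consider the Taylor remainders
\begin{align*}
g_n(t)&=(-1)^{n+1}\Bigl(\cos t-\sum_{k=0}^n\frac{(-1)^kt^{2k}}{(2k)!}\Bigr),\\
h_n(t)&=(-1)^{n}\Bigl(\sin t-\sum_{k=0}^{n-1}\frac{(-1)^kt^{2k+1}}{(2k+1)!}\Bigr),\\
q_n(t)&=(-1)^{n+1}\Bigl(e^{-t}-\sum_{k=0}^n\frac{(-t)^k}{k!}\Bigr).
\end{align*}
Apart from $h_0$, these are nonnegative on $[0,\infty)$. Indeed, $h_1,g_1,h_2,g_2,\ldots$ are the successive integrals from $0$ of $g_0(t)=1-\cos t$, and $q_1,q_2,\ldots$ are those of $q_0(t)=1-e^{-t}$.

\medskip
\noindent{\bf Theorem 3} (Lin and Hu 2018, Theorems 1$'$, 2(a) and 5; part (a) goes back to Hsu 1951). The following identities hold in $[0,\infty]$.\\
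(a) If $X$ is real and $2n<s<2n+2$, then
\[
\E[|X|^s]=\frac2\pi\,\Gamma(s+1)\sin\frac{(s-2n)\pi}2\int_0^\infty\frac{\E[g_n(tX)]}{t^{s+1}}\,dt.
\]
(b) If $X\ge0$, $n\ge1$ and $2n-1<s<2n+1$, then
\[
\E[X^s]=\frac2\pi\,\Gamma(s+1)\cos\frac{(s-2n)\pi}2\int_0^\infty\frac{\E[h_n(tX)]}{t^{s+1}}\,dt.
\]
(c) If $X\ge0$ and $n<s<n+1$, then
\[
\E[X^s]=\frac1\pi\,\Gamma(s+1)\sin((s-n)\pi)\int_0^\infty\frac{\E[q_n(tX)]}{t^{s+1}}\,dt.
\]

\bigskip
\noindent{\bf 3. Lemmas}
\medskip

Put ${\mathbb H}=\{z:{\rm Re}\,z>0\}$. The first lemma is a special case of Blaschke's theorem, and we include its standard proof.

\medskip
\noindent{\bf Lemma 1.} Let $g$ be bounded and holomorphic on ${\mathbb H}$. If $g$ vanishes at distinct points $b_k>0$ with $\sum_kb_k/(1+b_k^2)=\infty$, then $g(t)=0$ for all $t>0$.

\smallskip
\noindent{\bf Proof.} Let $|g|\le M$. The map $z\mapsto(z-b_1)/(z+b_1)$ takes ${\mathbb H}$ conformally onto the unit disc and $b_1$ to $0$. By Schwarz's lemma, $g(z)(z+b_1)/(z-b_1)$ is again holomorphic and bounded by $M$, and it still vanishes at $b_2,b_3,\ldots$. After $N$ such steps we obtain, for $t>0$,
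\[
|g(t)|^2\le M^2\prod_{k=1}^N\Bigl(1-\frac{4tb_k}{(t+b_k)^2}\Bigr)
\le M^2\exp\Bigl(-\frac{4t}{1+t^2}\sum_{k=1}^N\frac{b_k}{1+b_k^2}\Bigr),
\]
because $(t+b)^2\le(1+t^2)(1+b^2)$. Now let $N\to\infty$. \done

The second lemma serves only for Theorem 2. Call a function on ${\mathbb R}$ {\it rapidly decreasing} if it is smooth and it and all its derivatives are $O(|t|^{-p})$ at infinity for every $p$.

\medskip
\noindent{\bf Lemma 2.} Suppose that the series in (\ref{cond}) converges. Then there is a real, rapidly decreasing function $\varphi$, vanishing on $(-\infty,0]$, such that
\begin{equation}\label{stieltjes}
f(a)=\int_0^\infty\frac{\varphi(t)}{t+a}\,dt,\qquad a>0,
\end{equation}
vanishes exactly at the points $a_k$ and tends to $0$ as $a\downarrow0$.

\smallskip
\noindent{\bf Proof.} Put $b_k=\sqrt{a_k}$. Since $\sum_k\min(b_k,1/b_k)<\infty$, the Blaschke product
\[
B(z)=\prod_{b_k\le1}\frac{z-b_k}{z+b_k}\ \prod_{b_k>1}\frac{b_k-z}{b_k+z}
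\]
converges locally uniformly on $\overline{\mathbb H}\setminus\{0\}$. There it satisfies $|B|\le1$ and vanishes exactly at the $b_k$. Define
\[
f(w)=B(w^{1/2})\exp(-w^{1/4}-w^{-1/4}),\qquad w\in{\mathbb C}\setminus(-\infty,0].
\]
This function is holomorphic, has the required zeros, satisfies $f(\bar w)=\overline{f(w)}$, and extends continuously to each side of the cut. Moreover,
\begin{equation}\label{decay}
|f(w)|\le|\exp(-w^{1/4}-w^{-1/4})|\le\exp\bigl(-(|w|^{1/4}+|w|^{-1/4})/\sqrt2\,\bigr).
\end{equation}
Hence $f(0+)=0$, and Cauchy's formula on a keyhole contour gives (\ref{stieltjes}) with $\varphi(t)=-\pi^{-1}{\rm Im}\,f(-t+i0)$, $t>0$.

It remains to estimate the derivatives of $\varphi$. Logarithmic differentiation of $\beta(t)=B(i\sqrt t)$ gives
\[
\beta'(t)=-\frac{i\beta(t)}{\sqrt t}\sum_{k=1}^\infty\frac{\sqrt{a_k}}{t+a_k},\qquad t>0.
\]
As $t+a_k\ge\min(t,1)(1+a_k)$, the series can be differentiated term by term any number of times. By induction, each derivative of $\beta$ is at most a constant times a power of $t+1/t$ in modulus. Each derivative of $\varphi$ is therefore bounded by such a quantity times the right side of (\ref{decay}) at $|w|=t$. It thus decays faster than any power, both as $t\downarrow0$ and as $t\to\infty$, and the extension of $\varphi$ by zero is rapidly decreasing. \done

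\bigskip
\noindent{\bf 4. Proofs of main results}
\medskip

\noindent{\bf Proof of Theorem 1$'$.} By (\ref{equal}), $M=\E[(1+X)^s]+\E[(1+Y)^s]$ is finite. For $x\ge0$ and $z\in{\mathbb H}$, the number $x+z^2$ lies outside $(-\infty,0]$, and
\[
|x+z^2|\le(1+x)(1+|z|^2)\le(1+x)\,|1+z|^2 .
\]
Consequently
\[
g(z)=\int_{[0,\infty)}\frac{(x+z^2)^s}{(1+z)^{2s}}\,d(F-G)(x)
\]
has an integrand that is holomorphic in $z$ and dominated by $(1+x)^s$. So $g$ is holomorphic on ${\mathbb H}$, with $|g|\le M$. It vanishes at each $b_k=\sqrt{a_k}$ by (\ref{equal}), and Lemma 1 yields
\[
\int_{[0,\infty)}(x+a)^s\,d(F-G)(x)=0\qquad\hbox{for all }a>0 .
\]

Differentiate $m$ times at $a=1$. This may be done under the integral sign, since $(x+a)^{s-m}\le2^m(x+2)^s$ for $\frac12\le a\le2$. The factor $s(s-1)\cdots(s-m+1)$ is nonzero because $s$ is not an integer. Hence
\[
\int_{[0,\infty)}\Bigl(\frac1{1+x}\Bigr)^m(1+x)^s\,d(F-G)(x)=0,\qquad m=0,1,2,\ldots.
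\]
Thus the image of $(1+x)^s\,d(F-G)(x)$ under $x\mapsto1/(1+x)$ is a finite signed measure on $[0,1]$ that annihilates all polynomials. By the Weierstrass Approximation Theorem it is zero. Since the map is a homeomorphism onto $(0,1]$ and $(1+x)^s>0$, we conclude that $F=G$. \done

\noindent{\bf Proof of Theorem 2.} We take a fractional derivative of the function $\varphi$ of Lemma 2. Let $m=\lfloor s\rfloor+2$ and $\alpha=m-1-s\in(0,1)$, and set
\[
\psi(x)=\alpha\int_0^\infty\varphi(x-y)\,y^{\alpha-1}\,dy,\qquad \rho=\psi^{(m)}.
\]
Then $\psi$ is smooth on ${\mathbb R}$ and vanishes on $(-\infty,0]$. For every $j\ge0$,
\begin{equation}\label{tail}
\psi^{(j)}(x)=\alpha\int_0^x\varphi^{(j)}(t)(x-t)^{\alpha-1}\,dt=O(x^{\alpha-1-j}),\qquad x\to\infty .
\end{equation}
To check the bound, integrate by parts $j$ times on $[0,x/2]$. This leaves a constant times $\int_0^{x/2}\varphi(t)(x-t)^{\alpha-1-j}\,dt$, while the boundary terms and the integral over $[x/2,x]$ decay faster than any power of $x$. In particular, $\rho(x)=O(x^{-s-2})$ and $\psi^{(m-1)}(x)\to0$, so
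\begin{equation}\label{rho}
\int_0^\infty(1+x)^s|\rho(x)|\,dx<\infty,\qquad\int_0^\infty\rho(x)\,dx=0 .
\end{equation}

For $c>0$, the function $\alpha y^{\alpha-1}(y+c)^{-\alpha-1}$ has primitive $c^{-1}(y/(y+c))^\alpha$, so its integral over $(0,\infty)$ is $1/c$. Taking $c=t+a$ and noting that $s-m=-\alpha-1$, we get from (\ref{stieltjes}) and Fubini's Theorem
\[
\int_0^\infty\psi(x)(x+a)^{s-m}\,dx=f(a),\qquad a>0.
\]
Integrate by parts $m$ times. The boundary terms vanish at $0$, and by (\ref{tail}) they are $O(1/x)$ at infinity. Therefore
\[
\int_0^\infty(x+a)^s\rho(x)\,dx=(-1)^ms(s-1)\cdots(s-m+1)\,f(a),\qquad a>0 .
\]
It follows that $\rho\not\equiv0$ and that the left side vanishes at every $a_k$. By dominated convergence it also vanishes at $a=0$. In view of (\ref{rho}), the positive and negative parts of $\rho$ have the same nonzero integral. Dividing them by it gives the densities of the required $F$ and $G$. \done

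\noindent{\bf Proof of Theorem 3.} Let $r$ be $g_n$, $h_n$ or $q_n$ in cases (a), (b) or (c), respectively. As in Lin and Hu (2018), Tonelli's Theorem, a change of scale and $r(0)=0$ give
\[
\int_0^\infty\frac{\E[r(t|X|)]}{t^{s+1}}\,dt=\E[|X|^s]\int_0^\infty\frac{r(t)}{t^{s+1}}\,dt .
\]
Since $g_n$ is even, only the last integral has to be found. Transforming term by term and summing a finite geometric series, we see that $\int_0^\infty e^{-ut}r(t)\,dt$, for $u>0$, equals
\[
\frac{u^{-2n-1}}{1+u^2},\qquad\frac{u^{-2n}}{1+u^2},\qquad\frac{u^{-n-1}}{1+u}
\]
in the three cases. Now use the classical substitution $\Gamma(s+1)t^{-s-1}=\int_0^\infty u^se^{-ut}\,du$. By Tonelli's Theorem and Euler's beta integral,
\[
\Gamma(s+1)\int_0^\infty\frac{r(t)}{t^{s+1}}\,dt=\int_0^\infty\frac{u^{p-1}}{1+u^c}\,du=\frac{\pi}{c\sin(\pi p/c)},
\]
where $(p,c)$ is $(s-2n,2)$, $(s-2n+1,2)$ or $(s-n,1)$, so that $0<p<c$. These are the three stated constants. \done

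\bigskip
\noindent{\bf 5. Remarks}
\medskip

\noindent{\bf Remark 1.} Theorem 1$'$ fails for every positive integer $s$. The $(s+1)$st difference of a polynomial of degree $s$ is zero, so $\sum_{j=0}^{s+1}(-1)^j\binom{s+1}{j}(j+a)^s=0$ for all $a$. Hence a binomial variable with parameters $s+1$ and $\frac12$ has the same translated moments of order $s$ whether it is conditioned to be even or to be odd.

\medskip
\noindent{\bf Remark 2.} With $(x+z)^s/(1+z)^s$ as the integrand of $g$, the same proof works under the condition $\sum_ka_k/(1+a_k^2)=\infty$, which already gives Theorem 1. Writing the shift as $z^2$ exploits the holomorphy of $\E[(X+a)^s]$ on the whole slit plane ${\mathbb C}\setminus(-\infty,0]$. This accounts for the square root in (\ref{cond}).

\medskip
\noindent{\bf Remark 3.} Condition (\ref{cond}) has a classical counterpart in rational approximation. For distinct real $c_k$ outside $[-1,1]$, a theorem of Akhiezer says that $1$ and the functions $1/(u-c_k)$ span a dense subspace of $C[-1,1]$ exactly when $\sum_k\sqrt{c_k^2-1}=\infty$ (see, e.g., Erd\'elyi 2004). Under $u=(x-1)/(x+1)$, a pole at $x=-a_k\ne-1$ moves to $c_k=(a_k+1)/(a_k-1)$, and $\sqrt{c_k^2-1}=2\sqrt{a_k}/|a_k-1|$. Akhiezer's condition is then equivalent to (\ref{cond}). His theorem concerns the exponent $-1$, and Theorems 1$'$ and 2 show that the same threshold governs every positive non-integer exponent.

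\vspace{0.6cm}
\centerline{\bf References}

\begin{description}

\item Erd\'elyi, T. (2004). The uniform closure of non-dense rational spaces on the unit interval. {\it J. Approx. Theory}, {\bf 131}, 149--156.

\item Forelli, F. (1973). A theorem on isometries and the application of it to the isometries of $H^p(S)$ for $2<p<\infty$. {\it Canad. J. Math.}, {\bf 25}, 284--289.

\item Hall, P. (1983). A distribution is completely determined by its translated moments. {\it Z. Wahrsch. Verw. Gebiete}, {\bf 62}, 355--359.

\item Hsu, P.\,L. (1951). Absolute moments and characteristic functions. {\it J. Chinese Math. Soc. (New Series)}, {\bf 1}, 257--280.

\item Lin, G.\,D. (1993). Characterizations of the exponential distribution via the blocking time in a queueing system. {\it Statist. Sinica}, {\bf 3}, 577--581.

\item Lin, G.\,D. and Hu, C.-Y. (2018). Absolute moments in terms of characteristic functions. arXiv:1809.07460.

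\item Mattner, L. (1992). Completeness of location families, translated moments, and uniqueness of charges. {\it Probab. Theory Related Fields}, {\bf 92}, 137--149.

\item Okamura, K. and Otobe, Y. (2024). Power means of random variables and characterizations of distributions via fractional calculus. {\it Probab. Math. Statist.}, {\bf 44}, 133--156. (Numbering as in arXiv:2312.02698.)

\item Rudin, W. (1976). $L^p$-isometries and equimeasurability. {\it Indiana Univ. Math. J.}, {\bf 25}, 215--228.

\item Rudin, W. (1987). {\it Real and Complex Analysis}, 3rd edn. McGraw-Hill, New York.

\end{description}

\end{document}
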